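\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\title{Limit laws in the ergodic theorem for $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\Gca}{\mathcal G}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
We determine the possible limit laws of a $U$-statistic of order two, without further normalization, when the data are stationary and strongly mixing and the variables $h(X_0,X_k)$ are uniformly integrable. A law with distribution function $G$ is such a limit if and only if it has a finite mean and dominates a positive multiple of Lebesgue measure near almost every point of $\{0<G<1\}$. We also characterize the limits along subsequences. For bounded kernels, these are the compactly supported laws satisfying Cheeger's inequality. All these laws occur with arbitrarily fast $\rho$-mixing rates. In contrast, every law with a finite mean is a limit if strong mixing is weakened to ergodicity, or uniform integrability to boundedness in $L^1$.
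\end{abstract}
\maketitle

\section{Introduction}

This note is about the limits in distribution of
\[
 U_n=\binom n2^{-1}\sum_{1\leq i<j\leq n}h(X_i,X_j),
\]
where $(X_i)_{i\in\Z}$ is a strictly stationary ergodic sequence with marginal law $F$ and $h$ is a kernel, that is, a real symmetric measurable function. For i.i.d.\ data and integrable $h$, Hoeffding \cite{H} proved that $U_n\to\iint h\,dF\,dF$ almost surely. Aaronson et al.\ \cite{A} obtained the same conclusion for bounded kernels when $h$ is $F\times F$-almost everywhere continuous or the sequence is absolutely regular, and showed that it fails in general; see also Arcones \cite{Ar}. For convergence in probability and in $L^1$, the basic assumption in Borovkova, Burton and Dehling \cite{BBD}, Dehling, Giraudo and Voln\'y \cite{DGV} and Giraudo \cite{Gi} is that
\begin{equation}\label{eq:UI}
 \text{the family }\{h(X_0,X_k),\ k\geq1\}\text{ is uniformly integrable.}
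\end{equation}
It is combined there with a regularity condition on the kernel or on the joint laws. Kernels are also subject to a continuity condition in the work of Dehling and Wendler \cite{DW} on strongly mixing data.

Dehling, Giraudo and Voln\'y \cite{DGV} found that the limit can be random. In their second example, built on the doubling map, $U_n-\E{U_n}$ converges in distribution to a non-degenerate Gaussian law. There $\sup_k\E{\abs{h(X_0,X_k)}}$ is infinite and the sequence is not strongly mixing. We ask how far this example can be improved: can it satisfy \eqref{eq:UI}, can the data be mixing, and which laws can replace the Gaussian one? For normalized partial sums of ergodic sequences, the last question was answered by Thouvenot and Weiss \cite{TW} and, for positive sequences, by Aaronson and Weiss \cite{AW}. We know of no earlier answer for $U_n$.

We show that no rate of strong mixing, or even of $\rho$-mixing, forces $U_n-\E{U_n}\to0$ in probability, even for kernels with values $\pm1$. Strong mixing does, however, impose a lower bound on the limit law. Let $\nu$ be a law with distribution function $G$, and let $J=\{0<G<1\}$. As the data range over all stationary strongly mixing sequences, $\nu$ is a limit law of $(U_n)$
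\begin{itemize}
\item along a subsequence, for some bounded kernel, if and only if it has compact support and $\nu(dy)\geq c\,G(y)(1-G(y))\,dy$ for some $c>0$;
\item along a subsequence, for some kernel satisfying \eqref{eq:UI}, if and only if it has a finite mean and the density of its absolutely continuous part is positive almost everywhere on $J$;
\item along the whole sequence, for some kernel satisfying \eqref{eq:UI}, if and only if it has a finite mean and almost every point of $J$ has a neighborhood on which this density is essentially bounded away from zero.
\end{itemize}
Thus, under strong mixing and \eqref{eq:UI}, Gaussian, exponential and uniform limits occur, but non-degenerate discrete laws and laws with disconnected support do not. For subsequences, we also treat kernels for which $h(X_0,X_k)$ is bounded in $L^p$, $p>1$, and we find the least possible bound up to a universal factor. Along the whole sequence our characterization concerns \eqref{eq:UI}; we do not describe the subclass produced by bounded kernels.

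Section~\ref{sec:real} contains the construction behind all our mixing examples. The characterizations are proved in Sections~\ref{sec:sub} and~\ref{sec:full}. In Section~\ref{sec:ex} we show that the last two classes above differ, and that neither strong mixing nor uniform integrability can be dropped.

\section{A construction of kernels for rapidly mixing sequences}\label{sec:real}

Let $\alpha(n)$ be the supremum of $\abs{\PP(A\cap B)-\PP(A)\PP(B)}$ over $A\in\sigma(X_i,i\leq0)$ and $B\in\sigma(X_i,i\geq n)$, and let $\rho(n)$ be the maximal correlation between these two $\sigma$-fields. Then $\alpha(n)\leq\rho(n)$, and strong mixing means that $\alpha(n)\to0$.

We call a real array $(W_{ij})_{i<j}$, indexed by integers, \emph{local} if $W_{ij}=w_{j-i}(\xi_i,\dots,\xi_j)$ for an i.i.d.\ sequence $\xi=(\xi_i)_{i\in\Z}$ and measurable functions $w_k$. The next theorem reduces the search for examples to the construction of local arrays. Its mixing estimate is an instance of the tensorization of maximal correlation (see Witsenhausen \cite{Wi}), which we prove directly.

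\begin{Theorem}\label{thm:real}
Let $(W_{ij})$ be a local array and let $(\eps_n)_{n\geq1}$ be positive numbers. On an extension of the probability space, there exist a strictly stationary sequence $(X_i)$, with uniform marginal law on $[0,1]$, and a Borel kernel $h$ such that $\rho(n)\leq\eps_n$ for all $n\geq1$ and $h(X_i,X_j)=W_{ij}$ almost surely for all $i<j$.
\end{Theorem}

\begin{proof}
We may assume that $(\eps_n)$ is non-increasing and bounded by $1$. Fix a homeomorphism $\psi\colon\R\to(0,1)$ and put $r_{ij}=\eps_{j-i}\psi(W_{ij})$. Conditionally on $\xi$, take independent pairs of signs $(\sigma_{ijm},\sigma'_{ijm})$, $i<j$, $m\geq1$, with mean zero and correlation $r_{ij}$. Define
\[
 X_i=\pr{(\sigma_{i,i+k,m})_{k,m\geq1},\ (\sigma'_{i-k,i,m})_{k,m\geq1}}.
\]
This sequence is stationary. The signs in $X_i$ come from distinct pairs, so they are i.i.d.\ and symmetric. Through binary expansions we regard $X_i$ as a uniform point of $[0,1]$.

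For $x=(u,u')$ and $y=(v,v')$, let $c_k(x,y)=\limsup_NN^{-1}\sum_{m\leq N}u_{km}v'_{km}$. By the law of large numbers, $c_k(X_i,X_j)$ almost surely equals $r_{ij}$ if $j=i+k$, and $0$ otherwise. Put $h_0=\psi^{-1}(c_k/\eps_k)$ where exactly one $k$ satisfies $0<c_k<\eps_k$, and $h_0=0$ elsewhere. Then $h(x,y)=h_0(x,y)+h_0(y,x)$ satisfies $h(X_i,X_j)=W_{ij}$.

Let $f$ and $g$ be centered square integrable functions of $(X_i)_{i\leq0}$ and $(X_i)_{i\geq n}$ respectively. Denote by $P_-$ the family of pairs with $i<j\leq0$, by $P_+$ the family with $n\leq i<j$, and let $\Gca=\sigma(\xi,P_-,P_+)$. The variable $f$ is a function of $P_-$ and of the $\sigma_{ijm}$ with $i\leq0<j$. The variable $g$ is a function of $P_+$ and of the $\sigma'_{ijm}$ with $i<n\leq j$. Given $\Gca$, each of these two families of signs is i.i.d.\ and symmetric. We expand $f$ and $g$ in the corresponding Walsh bases $\sigma_A=\prod_{e\in A}\sigma_e$ and $\sigma'_B=\prod_{e\in B}\sigma'_e$.

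We have $\E{\sigma_A\sigma'_B\mid\Gca}=0$ if $A\neq B$. If $A=B\neq\emptyset$, this expectation is a product of numbers $r_{ij}$ with $j-i\geq n$, so it lies in $[0,\eps_n]$. The Cauchy--Schwarz inequality gives
\[
 \abs{\E{fg}-\E{\E{f\mid\Gca}\E{g\mid\Gca}}}\leq\eps_n\norm f_2\norm g_2 .
\]
Now $\E{f\mid\Gca}$ is a function of $P_-$ and $\E{g\mid\Gca}$ is a function of $P_+$. Given $\xi$, the families $P_-$ and $P_+$ are independent, and by locality their laws depend only on $(\xi_i)_{i\leq0}$ and $(\xi_i)_{i\geq n}$ respectively. Hence $P_-$ and $P_+$ are independent, and $\abs{\E{fg}}\leq\eps_n\norm f_2\norm g_2$.
\end{proof}

If all $W_{ij}$ take values in a Borel set, then $h$ can clearly be chosen with values in that set. For instance, let $B$ be a two-sided Brownian motion and $W_{ij}=\operatorname{sign}(B_j-B_i)$. We obtain a kernel with values $\pm1$ for which $\E{U_n}=0$. By Brownian scaling and the convergence of Riemann sums in $L^1$,
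\[
 U_n\longrightarrow2\iint_{0<s<t<1}\operatorname{sign}(B_t-B_s)\,ds\,dt\quad\text{in distribution.}
\]
The limit has positive variance, because the signs of two increments are independent for disjoint intervals and positively correlated for overlapping ones.

We will usually prescribe the sums instead of the array. Suppose that $S_{a,n}=s_n(\xi_a,\dots,\xi_{a+n-1})$ for $a\in\Z$ and $n\geq0$, with $S_{a,0}=S_{a,1}=0$. Then
\begin{equation}\label{eq:diff}
 W_{a,a+n-1}=S_{a,n}-S_{a,n-1}-S_{a+1,n-1}+S_{a+1,n-2},\qquad n\geq2,
\end{equation}
is a local array, and $\sum_{a\leq i<j<a+n}W_{ij}=S_{a,n}$ by induction on $n$. Theorem~\ref{thm:real} then yields $U_n=\binom n2^{-1}S_{1,n}$.

\section{Limit laws along subsequences}\label{sec:sub}

For a law $\nu$ on $\R$ with distribution function $G$, we define the measure
\[
 \kappa(dy)=G(y)(1-G(y))\,dy .
\]
If $\varphi\geq0$ is bounded and measurable and $g$ is a primitive of $\varphi$, then by Fubini's theorem
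\begin{equation}\label{eq:gini}
 \iint\abs{g(x)-g(y)}\,d\nu(x)\,d\nu(y)=2\int\varphi\,d\kappa .
\end{equation}
For $1\leq p\leq\infty$, we write $\norm\nu_p$ for the $L^p$ norm of a random variable with law $\nu$, and $M_p=\sup_{k\geq1}\norm{h(X_0,X_k)}_p$. These quantities may be infinite.

\begin{Theorem}\label{thm:sub}
Let $\nu$ be a probability law on $\R$.
\begin{enumerate}[label=(\alph*)]
\item Assume that $(X_i)$ is strictly stationary and strongly mixing, that \eqref{eq:UI} holds, and that a subsequence of $(U_n)$ converges in distribution to $\nu$. Then $\nu$ has a finite mean, $\kappa$ has a density $D$ with respect to $\nu$, and
\[
 \norm\nu_p\leq M_p,\qquad\norm D_{L^p(\nu)}\leq2M_p,\qquad1\leq p\leq\infty .
\]
\item Assume that $\nu$ has a finite mean and that $\kappa=D\nu$. Let $0<\delta<1$ and let $(\eps_n)$ be positive. There exist a strictly stationary sequence with $\rho(n)\leq\eps_n$ and a kernel satisfying \eqref{eq:UI} such that $U_n$ has law $\nu$ for all $n$ in a set of lower density at least $1-\delta$, and
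\[
 M_p\leq C_\delta\pr{\norm\nu_p+\norm D_{L^p(\nu)}},\qquad1\leq p\leq\infty,
\]
where $C_\delta$ depends only on $\delta$.
\end{enumerate}
\end{Theorem}

The first two characterizations in the introduction follow. By Bobkov and Houdr\'e \cite{BH}, the Cheeger constant of a non-degenerate law is the essential infimum over $J$ of $f/\min(G,1-G)$, where $f$ is the density of its absolutely continuous part. The existence of a bounded $D$ is therefore equivalent to Cheeger's inequality.

\begin{proof}
We begin with (a). The bound on $\norm\nu_p$ follows from Fatou's lemma, and $M_1<\infty$ by \eqref{eq:UI}. Let $U_n^{(a)}$ be the $U$-statistic of $X_{a+1},\dots,X_{a+n}$. Then
\[
 \Delta_n:=n\abs{U_n^{(1)}-U_n}\leq\frac2{n-1}\sum_{j=2}^n\pr{\abs{h(X_1,X_j)}+\abs{h(X_j,X_{n+1})}} .
\]
Hence $(\Delta_n)$ is uniformly integrable and $\norm{\Delta_n}_p\leq4M_p$. Along a further subsequence, $(U_n,\Delta_n)$ converges in distribution to a pair $(Y,\Delta)$, where $Y$ has law $\nu$ and $\norm\Delta_p\leq4M_p$.

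Let $\varphi\geq0$ be continuous with compact support, with primitive $g$ and modulus of continuity $\omega$. Put $N=n+\lfloor\sqrt n\rfloor$. By stationarity,
\[
 \E{\abs{g(U_n^{(N)})-g(U_n)}}\leq N\,\E{\abs{g(U_n^{(1)})-g(U_n)}}\leq\frac Nn\,\E{\Delta_n\pr{\varphi(U_n)+\omega(\Delta_n/n)}}.
\]
By strong mixing, the law of $(U_n,U_n^{(N)})$ converges to $\nu\times\nu$ along the subsequence. Using \eqref{eq:gini} on the left and uniform integrability on the right, we get $2\int\varphi\,d\kappa\leq\E{\Delta\varphi(Y)}$. Therefore $\kappa=D\nu$ with $2D(Y)\leq\E{\Delta\mid Y}$, which proves (a).

For (b), we may assume that $0$ is a median of $\nu$. Indeed, a median is bounded by $2\norm\nu_1$ in absolute value, and it can be added to the kernel afterwards. Fix a finite non-negative Borel version of $D$ and put $K_p=\norm\nu_p+\norm D_{L^p(\nu)}$. By \eqref{eq:gini}, $K_1$ is finite. The construction has three steps.

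\emph{First step: a random path with occupation law $\nu$.} We construct a random absolutely continuous function $\gamma\colon[0,1]\to\R$ such that, for an independent uniform variable $\Theta$,
\begin{equation}\label{eq:path}
 \gamma(0)=0,\qquad\gamma(\Theta)\text{ has law }\nu,\qquad\norm{\gamma'(\Theta)}_p\leq6K_p .
\end{equation}
For $y\neq0$, let a particle travel from $0$ to $y$, with speed $4D(x)+2\abs y$ at the point $x$. The time needed to reach $x$ is a Lipschitz function of $x$ whose derivative is almost everywhere non-zero, so the motion is absolutely continuous. Its duration $T(y)$ is at most $1/2$; we set $T(0)=0$. The occupation measure of the trip, averaged over $y$ with respect to $\nu$, is
\[
 \tau(dx)=\pr{\int\frac{\ind{\{x\text{ is strictly between }0\text{ and }y\}}}{4D(x)+2\abs y}\,d\nu(y)}dx .
\]
As $0$ is a median, the $y$ which contribute have $\nu$-measure at most $2G(x)(1-G(x))$. Since $D>0$ holds $\kappa$-almost everywhere, it follows that $\tau\leq\kappa/(2D)\leq\nu/2$.

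After reaching $y$, let the particle rest there during the time $1-\frac{d\tau}{d\nu}(y)\in[1/2,1]$. The averaged occupation measure is now exactly $\nu$. In particular, the total duration $L(y)\in[1/2,3/2]$ satisfies $\int L\,d\nu=1$. Choose $y$ with law $L\nu$, and let $\gamma$ be the corresponding motion, with time rescaled from $[0,L(y)]$ to $[0,1]$. Then $\gamma(\Theta)$ has law $\nu$ and $\abs{\gamma'(\Theta)}\leq6D(\gamma(\Theta))+3\abs y$. Since $L\nu\leq3\nu/2$, this gives \eqref{eq:path}.

\emph{Second step: a stationary process of finite range.} Take a Poisson process of unit intensity on $\R\times(0,\infty)$, whose coordinates we call position and height. Mark its points with independent copies of $\gamma$. Let $\Sigma$ be the set of positions of the points which are the lowest above some open interval of length $1$. This is the window-minimum rule of \cite{SWA}. The gaps of $\Sigma$ have length at most $1$. A selected point at position $t$ is the lowest above $(t-1/2,t]$ or above $[t,t+1/2)$, so $\Sigma$ has intensity at most $2\int_0^\infty e^{-\eta/2}d\eta=4$.

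It follows that the distribution function $H$ of $\operatorname{dist}(0,\Sigma)$ is $8$-Lipschitz, with $H(0)=0$. Thus $\Theta(t)=H(\operatorname{dist}(t,\Sigma))$ is uniform on $[0,1]$ for each $t$. Let $\gamma_t$ be the mark of the last point of $\Sigma$ before $t$, which is independent of $\Theta(t)$, and put
\[
 V(t)=\gamma_t(\Theta(t)),\qquad V^*(t)=8\abs{\gamma_t'(\Theta(t))}.
\]
These processes are stationary, $V(t)$ has law $\nu$, and $\norm{V^*(t)}_p\leq48K_p$. The variable $V(t)$ depends only on the marked points with positions in $[t-2,t+2]$. Finally, $V$ is continuous, because $\Theta$ vanishes on $\Sigma$ and all marks start at $0$. On each half of a gap $\Theta$ is monotone and $8$-Lipschitz, so that
\begin{equation}\label{eq:incr}
 \abs{V(t)-V(s)}\leq\int_s^tV^*(u)\,du,\qquad s<t .
\end{equation}

\emph{Third step: the array.} Take independent copies $V^{(\ell)}$, $\ell\geq0$, of $V$ and put $V_\ell(a)=V^{(\ell)}(2+4a2^{-\ell})$. Let $\xi_i$ consist, for every $\ell$, of the marked points of the $\ell$-th copy above $[4i2^{-\ell},4(i+1)2^{-\ell})$, translated back to the origin. The $\xi_i$ are i.i.d., and $V_\ell(a)$ is a function of $\xi_a,\dots,\xi_{a+2^\ell-1}$. Choose a smooth function $\chi$ with support in $[1,2]$ and equal to $1$ on $[1+\delta/4,2-\delta/4]$. Define
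\[
 S_{a,n}=\sum_{\ell\geq0}c_\ell(n)V_\ell(a),\qquad c_\ell(x)=\frac{x(x-1)}2\,\chi(2^{-\ell}x).
\]
This is a function of $\xi_a,\dots,\xi_{a+n-1}$. At most three values of $\ell$ contribute to \eqref{eq:diff}, and the contribution of $\ell$ is
\[
 \pr{c_\ell(n)-2c_\ell(n-1)+c_\ell(n-2)}V_\ell(a)+\pr{c_\ell(n-1)-c_\ell(n-2)}\pr{V_\ell(a)-V_\ell(a+1)}.
\]
The functions $c_\ell''$ and $2^{-\ell}c_\ell'$ are bounded by a constant depending only on $\delta$. By \eqref{eq:incr}, $2^\ell\abs{V_\ell(a)-V_\ell(a+1)}$ is at most four times an average of variables distributed as $V^*(0)$. Hence $(W_{ij})$ is uniformly integrable and $\norm{W_{ij}}_p\leq C_\delta K_p$.

We apply Theorem~\ref{thm:real}. For $(1+\delta/4)2^\ell\leq n\leq(2-\delta/4)2^\ell$ we get $U_n=V_\ell(1)$, which has law $\nu$. At most $\delta N+O(\log N)$ integers $n\leq N$ are not of this form.
\end{proof}

\section{Limit laws along the whole sequence}\label{sec:full}

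One cannot in general remove the exceptional set of integers in Theorem~\ref{thm:sub}(b). Convergence of the whole sequence allows us to move the two ends of the sample separately, and this produces a further restriction. We write $\abs A$ for the Lebesgue measure of $A$. A measure $\mu$ is said to be \emph{bounded below} on an open interval $I$ if, for some $c>0$, we have $\mu(A)\geq c\abs A$ for all Borel sets $A\subset I$.

\begin{Theorem}\label{thm:full}
For a probability law $\nu$ on $\R$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There exist a strictly stationary strongly mixing sequence and a kernel satisfying \eqref{eq:UI} such that $U_n$ converges in distribution to $\nu$.
\item The law $\nu$ has a finite mean, and Lebesgue-almost every point of $J=\{0<G<1\}$ lies in an open interval on which $\nu$ is bounded below.
\item For every positive sequence $(\eps_n)$, statement \textup{(i)} holds with data which are uniform on $[0,1]$ and satisfy $\rho(n)\leq\eps_n$ for all $n\geq1$.
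\end{enumerate}
\end{Theorem}

It is clear that (iii) implies (i). The proof that (i) implies (ii) rests on a deterministic lemma. The occupation measure of a function on a rectangle is the image of Lebesgue measure under that function.

\begin{Lemma}\label{lem:level}
Let $A=[a_0,a_1]$ and $B$ be non-degenerate compact intervals and let $z\colon A\times B\to\R$ be continuous. Assume that the maps $a\mapsto z(a,\cdot)\in C(B)$ and $b\mapsto z(\cdot,b)\in C(A)$ are primitives of Bochner integrable functions. Let $E\subset\R$ be a Borel set such that the occupation measure $\mu$ of $z$ is not bounded below on any open interval meeting $E$, and let $g$ be a primitive of $\ind E$. Then, for all $b_*,b\in B$,
\[
 \abs{g(z(a_1,b_*))-g(z(a_0,b_*))}\leq\int_A\abs{\partial_az(a,b)}\,da .
\]
\end{Lemma}

\begin{proof}
For $a$ in a Borel set $A_0$ of full measure, $a\mapsto z(a,\cdot)$ is differentiable in the uniform norm, with derivative $\dot z(a,\cdot)\in C(B)$. There is also a non-decreasing absolutely continuous function $m$ such that $\abs{z(a,b)-z(a,b')}\leq\abs{m(b)-m(b')}$ for all $a,b,b'$.

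For a compact interval $I\subset B$, let $N_I$ be the set of $a\in A_0$ such that $\dot z(a,\cdot)$ has no zero on $I$ and the interior of the interval $z(a,I)$ meets $E$. We claim that $N_I$ is negligible. For each $a\in N_I$, there are an integer $k$ and an open interval $\Lambda$, with rational endpoints and meeting $E$, such that
\[
 \Lambda\subset z(a,I),\qquad\abs{z(a',b)-z(a,b)}\geq\abs{a'-a}/k\quad\text{for }b\in I,\ \abs{a'-a}<1/k .
\]
For fixed $k$ and $\Lambda$, these conditions define a closed set of $a$. If the claim fails, they hold with the same $k$ and $\Lambda$ on a compact set $A_1$ of positive measure and diameter less than $1/k$.

Fix $y\in\Lambda$. For $a\in A_1$ choose $b(a)\in I$ with $z(a,b(a))=y$. For $a,a'\in A_1$,
\begin{equation}\label{eq:lip}
 \frac{\abs{a-a'}}k\leq\abs{z(a',b(a))-y}=\abs{z(a',b(a))-z(a',b(a'))}\leq\abs{m(b(a))-m(b(a'))}.
\end{equation}
Let $O_K$ be the set of $b\in B$ such that $\abs{m(b')-m(b)}>K\abs{b'-b}$ for some $b'\in B$. These relatively open sets decrease to a null set as $K\to\infty$, since $m$ is bounded and almost everywhere differentiable. By absolute continuity we can fix $K$, independently of $y$, such that $k\abs{m(O_K)}\leq\abs{A_1}/2$. By \eqref{eq:lip}, the set of $a\in A_1$ with $b(a)\in O_K$ has outer measure at most $\abs{A_1}/2$. For every other $a\in A_1$, we have $\abs{z(a,b)-y}\leq\delta$ as soon as $\abs{b-b(a)}\leq\delta/K$. Hence
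\[
 \mu([y-\delta,y+\delta])\geq\frac{\abs{A_1}}{2K}\,\delta
\]
for all $y\in\Lambda$ and all small $\delta$. By Lebesgue's differentiation theorem, $\mu$ is bounded below on $\Lambda$. This contradiction proves the claim.

Now let $A_*$ be the set of $a\in A_0$ with $z(a,b_*)\in E$ and $\dot z(a,b_*)\neq0$. We discard from $A_*$ the following negligible sets:
\begin{itemize}
\item the sets $N_I$, where $I$ is the intersection of $B$ with a closed rational interval;
\item the countably many points of $A_*$ which are isolated in $A_*$ on at least one side;
\item for each rational $b\in B$, the points where $z(a,b)=z(a,b_*)$ and $\dot z(a,b)\neq\dot z(a,b_*)$, which are isolated zeros of $z(\cdot,b)-z(\cdot,b_*)$.
\end{itemize}
Let $a$ be a remaining point, and let $B'$ be the connected component of $\{b\in B:\dot z(a,b)\neq0\}$ which contains $b_*$. As $\dot z(a,b_*)\neq0$, the value $z(a,b_*)$ is an accumulation point of $E$ from both sides. If $b_*\in I\subset B'$, with $I$ as in the first item, then the interior of $z(a,I)$ misses $E$, so $z(a,I)$ is a single point. Thus $z(a,\cdot)$ is constant on $B'$. By the third item and continuity, $\dot z(a,\cdot)$ equals the non-zero constant $\dot z(a,b_*)$ on the closure of $B'$. Therefore $B'=B$, and for every $b\in B$,
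\[
 \abs{g(z(a_1,b_*))-g(z(a_0,b_*))}=\abs{\int_{A_*}\dot z(a,b_*)\,da}=\abs{\int_{A_*}\dot z(a,b)\,da}.
\]
The lemma follows.
\end{proof}

\begin{proof}[Proof that \textup{(i)} implies \textup{(ii)}]
The mean of $\nu$ is finite by Theorem~\ref{thm:sub}. Let $w_n(s,t)=h(X_{\lceil ns\rceil},X_{\lceil nt\rceil})$ if $\lceil ns\rceil<\lceil nt\rceil$, and $w_n(s,t)=0$ otherwise. Put
\[
 Y_n(a,b)=\iint_{a<s<t<b}w_n(s,t)\,ds\,dt,\qquad a\leq b .
\]
By \eqref{eq:UI}, there is a convex increasing function $\Phi\geq0$ with $\Phi(x)/x\to\infty$ such that $\E{\Phi(\abs{w_n(s,t)})}$ is bounded in $n,s,t$. Given numbers $(C_L)_{L\geq1}$, consider the set $\mathcal K$ of functions $(a,b)\mapsto\iint_{a<s<t<b}w$ for which $\iint_{-L<s<t<L}\Phi(\abs w)\leq C_L$ for all $L$. This set is compact for locally uniform convergence. Indeed, it is locally equicontinuous, the functions $w$ are locally weakly relatively compact in $L^1$ by the Dunford--Pettis theorem, and the bounds pass to weak limits by convexity. By Markov's inequality, $\inf_n\PP(Y_n\in\mathcal K)$ is as close to $1$ as we wish for suitable $(C_L)$.

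Hence a subsequence of $(Y_n)$ converges in distribution to a continuous field $Y$, almost every realization of which has the form $\iint_{a<s<t<b}w$ with $w$ locally integrable. Put
\[
 Z(a,b)=\frac{2Y(a,b)}{(b-a)^2},\qquad a<b .
\]
By Fubini's theorem, $Y$ has the regularity required in Lemma~\ref{lem:level} on every compact rectangle of $\{a<b\}$. So does $Z$, since multiplication by a smooth function preserves it.

The variable $2Y_n(a,b)/(b-a)^2$ differs by $o(1)$ in $L^1$ from the $U$-statistic of the $X_i$ with $\lceil na\rceil<i\leq\lceil nb\rceil$. Since the whole sequence $(U_n)$ converges in distribution, $Z(a,b)$ has law $\nu$ for all $a<b$. By strong mixing, $Z(0,1)$ and $Z(2,3)$ are independent. Comparing the averages of $w_n$ over two nested triangles and using Fatou's lemma, we also get
\[
 \E{\abs{Z(a,b)-Z(a',b)}}\leq4M_1\frac{a'-a}{b-a},\qquad a<a'<b .
\]
Thus the expected total variation of $Z(\cdot,b)$ on $[0,2]$ is at most $8M_1/(b-2)$ for $b>2$. The same reasoning applies to the other variable. Therefore, almost surely,
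\begin{equation}\label{eq:var}
 \inf_{b\in\Z,\ b\geq4}\int_0^2\abs{\partial_aZ(a,b)}\,da=0,\qquad\inf_{a\in\Z,\ a\leq-1}\int_1^3\abs{\partial_bZ(a,b)}\,db=0 .
\end{equation}

Let $E$ be the closed set of points which lie in no open interval where $\nu$ is bounded below. The occupation measure of $Z$ on a compact rectangle $R\subset\{a<b\}$ has expectation $\abs R\nu$. If it is bounded below on a given interval with positive probability, then so is $\nu$. Using rational intervals, we see that $E$ almost surely satisfies the hypothesis of Lemma~\ref{lem:level} for all such rectangles with integer vertices.

We apply the lemma on $[0,2]\times[3,b]$ and, with the variables exchanged, on $[a,0]\times[1,3]$. With \eqref{eq:var}, this gives
\[
 g(Z(2,3))=g(Z(0,3))=g(Z(0,1))\quad\text{almost surely,}
\]
where $g$ is a primitive of $\ind E$. As $Z(0,1)$ and $Z(2,3)$ are independent with law $\nu$, \eqref{eq:gini} yields $\kappa(E)=0$. This means that $\abs{E\cap J}=0$.
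\end{proof}

\begin{proof}[Proof that \textup{(ii)} implies \textup{(iii)}]
We again assume that $0$ is a median of $\nu$. We will build a field $Z(a,b)$ with marginal law $\nu$, which depends only on a noise restricted to $(a,b)$ and has an integrable mixed derivative. To do so, we tile the half-plane by random rectangles and put a plateau function on each of them. There are four steps.

\emph{First step: plateau functions.} By (ii), $J$ is covered up to a null set by countably many disjoint bounded open intervals on which $\nu$ is bounded below. Hence $f(x)\,dx\leq\nu(dx)$ for a function $f$ which is a positive constant on each of these intervals and vanishes elsewhere.

We use an ordinal sum of copulas (see \cite{N}). The function
\[
 \beta(s,t)=\frac{st}{s+t-st}
\]
is the distribution function of the probability density $2st/(s+t-st)^3$ on $(0,1]^2$, and $\beta(s,1)=\beta(1,s)=s$. Its occupation measure has a density bounded by $8$. Indeed, $1/\beta-1=(1/s-1)+(1/t-1)$. For independent uniform $s$ and $t$, each summand has density $(1+x)^{-2}$, so the sum has density at most $2(1+x/2)^{-2}\leq8(1+x)^{-2}$.

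Let $y>0$ belong to the support of $\nu$, so that $(0,y)\subset J$. Put $d(x)=\frac1{80}\int_0^xf$, and let $I$ range over the non-empty intersections of the above intervals with $(0,y)$. The intervals $d(I)$ are disjoint and cover $(0,d(y))\subset(0,1)$ up to a null set. On each square $d(I)^2$ place an affine copy of the measure $d\beta$, with total mass $\abs I$. Let $\Gamma_y\colon[0,1]^2\to[0,y]$ be the distribution function of the resulting absolutely continuous measure.

We have $\Gamma_y(s,t)=y$ if $\min(s,t)\geq d(y)$. The set $\{\min(s,t)\in d(I)\}$ is mapped into $I$. It consists of the square $d(I)^2$, on which $\Gamma_y$ is a rescaled copy of $\beta$, and of two strips of width $\abs{d(I)}$, on which $\Gamma_y$ is an affine function of one variable. Its image measure therefore has density at most
\[
 \frac{8\abs{d(I)}^2+2\abs{d(I)}}{\abs I}\leq10\frac{\abs{d(I)}}{\abs I}=\frac f8\quad\text{on }I .
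\]
Thus the occupation measure of $\Gamma_y$ is the sum of an atom at $y$ and a measure dominated by $\nu/8$. For $y<0$ we use the mirror construction, and we put $\Gamma_0=0$.

Given a rectangle $R$ with sides parallel to the axes, identify it affinely with $[0,1]^2$ and set
\[
 \Gamma_{R,y}(s,t)=\Gamma_y\pr{2\min(s,1-s),\,2\min(t,1-t)}
\]
on $R$, and $\Gamma_{R,y}=0$ outside $R$. This function is the distribution function of an absolutely continuous signed measure on $R$ of total variation $4\abs y$.

\emph{Second step: the height of the plateau.} Let $R\subset\{a<b\}$ be a rectangle on which $b-a$ varies by a factor at most $2$. Let $\pi_R$ be the probability measure on $R$ proportional to $da\,db/(b-a)$. By the first step, the law of $\Gamma_{R,y}$ under $\pi_R$ has the form
\[
 k(y,\cdot)\,\nu+q(y)\,\delta_y,\qquad0\leq k\leq1/4,\quad q\geq3/4 .
\]
The operator $Kv(x)=\int k(y,x)q(y)^{-1}v(y)\,d\nu(y)$ has norm at most $1/3$ on bounded measurable functions. Hence $v=\sum_{j\geq0}(-K)^j1$ takes values in $[1/2,3/2]$ and satisfies $v+Kv=1$. The measure $\nu_R=(v/q)\nu\leq2\nu$ then satisfies
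\begin{equation}\label{eq:mix}
 \iint\varphi(\Gamma_{R,y})\,d\pi_R\,d\nu_R(y)=\int\varphi\,d\nu
\end{equation}
for every bounded measurable $\varphi$. In particular, $\nu_R$ is a probability measure. We take $k$ jointly measurable in $(R,y,x)$, so that $\nu_R$ depends measurably on $R$. The measure $\nu_R$ is unchanged when $R$ is moved by one of the maps
\begin{equation}\label{eq:aff}
 (a,b)\mapsto(t+ra,\,t+rb),\qquad t\in\R,\ r>0 .
\end{equation}

\emph{Third step: the tiling.} We use Matheron's dead leaves model (see \cite{BGR}), in a version which is invariant under \eqref{eq:aff}. Let $Q=(-11,-10)\times(10,11)$. Take a Poisson process of points $(t,r,\eta)\in\R\times(0,\infty)^2$ with intensity $r^{-2}dt\,dr\,d\eta$, and give the points independent uniform marks. Each point defines the \emph{leaf} $(t,t)+rQ$, with position $t$ and height $\eta$.

For a compact subset of $\{a<b\}$, the leaves which meet it form a set of finite measure for $r^{-2}dt\,dr$. The compact set is also covered by finitely many small discs such that, for each disc, the leaves containing it have positive measure. Hence
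\begin{equation}\label{eq:cover}
 \PP(\text{the compact set is not covered by the leaves of height less than }\eta)\leq Ce^{-c\eta},
\end{equation}
with positive constants depending on the set.

Cut each leaf along the lines carrying the sides of the lower leaves which meet it. If there are $N$ such leaves, we obtain at most $(2N+1)^2$ open rectangles. Those which meet no lower leaf are called \emph{cells}. The cells are disjoint, a given point almost surely lies in a cell, and by \eqref{eq:cover} each compact subset of $\{a<b\}$ meets finitely many cells. For a cell $R$, let $y_R$ be the quantile of $\nu_R$ at the mark of its leaf, and define
\[
 Z=\sum_R\Gamma_{R,y_R},\qquad Y(a,b)=\frac{(b-a)^2}2Z(a,b),\qquad Y(a,a)=0 .
\]

The value $Z(a,b)$ depends only on the marked leaves with positions in $(a,b)$. Indeed, it is determined by the leaves containing $(a,b)$ and the leaves which meet those. By \eqref{eq:aff} it suffices to consider $(a,b)\in Q$ and a leaf $(t,t)+rQ$ meeting $Q$. Comparing the differences of the coordinates at a common point gives $20r<22$. Comparing their means gives $\abs t<(1+r)/2<2$, so $t\in(a,b)$.

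On $\{a<b\}$, the field $Y$ is continuous and its distributional derivative $w=-\partial_a\partial_bY$ is the locally integrable function
\[
 w=Z+(b-a)(\partial_bZ-\partial_aZ)-\frac{(b-a)^2}2\,\partial_a\partial_bZ .
\]
We take classical derivatives on the smooth pieces of the plateau functions, and set $w=0$ on the remaining null set. Then both $Z$ and $w$ are equivariant: their values do not change when the point and all the leaves are moved by the same map \eqref{eq:aff}. In particular, the laws of $Z(a,b)$ and $w(a,b)$ do not depend on $(a,b)$.

For a non-negative equivariant field $\Psi$, we have
\begin{equation}\label{eq:mecke}
 \E{\Psi(0,1)}=\int_0^\infty\mathbb E_\eta\Big[\sum_{R\text{ cell of }Q}\iint_R\Psi(a,b)\,\frac{da\,db}{b-a}\Big]d\eta,
\end{equation}
where under $\mathbb E_\eta$ the leaf $Q$ is added to the process, with height $\eta$ and an independent mark. To see this, write $\Psi(0,1)$ as the sum over all leaves of $\Psi(0,1)$ times the indicator that $(0,1)$ lies in a cell of that leaf. The Mecke formula \cite[Theorem~4.1]{LP} expresses the expected sum as the integral, against the intensity, of the expected term of an added leaf. Move the added leaf to $Q$ by \eqref{eq:aff}. The point $(0,1)$ becomes $(a,b)=(-t/r,(1-t)/r)$, and $r^{-2}dt\,dr=da\,db/(b-a)$. This proves \eqref{eq:mecke}.

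Apply \eqref{eq:mecke} to $\Psi=\varphi(Z)$, with $\varphi\geq0$ bounded, and integrate first over the mark of $Q$. By \eqref{eq:mix}, $\E{\varphi(Z(0,1))}$ is a constant multiple of $\int\varphi\,d\nu$. The choice $\varphi=1$ shows that the constant is $1$, so $Z(a,b)$ has law $\nu$.

Next apply \eqref{eq:mecke} to $\Psi=\abs w$. A cell $R\subset Q$ has sides of length at most $1$, so $Z$, $\partial_aZ$, $\partial_bZ$ and $\partial_a\partial_bZ$ have norm at most $4\abs{y_R}$ in $L^1(R)$. The number $N$ of lower leaves meeting $Q$ is Poisson with mean proportional to $\eta$, and $Q$ has no cell if they cover it. Using $\nu_R\leq2\nu$, the Cauchy--Schwarz inequality and \eqref{eq:cover}, we find
\[
 \E{\abs{w(0,1)}}\leq C\norm\nu_1\int_0^\infty\pr{\mathbb E_\eta\left[(2N+1)^4\right]}^{1/2}e^{-c\eta/2}\,d\eta<\infty .
\]

\emph{Fourth step: the array.} Let $\xi_i$ be the marked leaves with positions in $(i-1,i]$, translated back by $i$. The $\xi_i$ are i.i.d., and
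\[
 S_{a,n}=Y(a-1,a+n-1)-\sum_{i=a}^{a+n-1}Y(i-1,i)
\]
is a function of $\xi_a,\dots,\xi_{a+n-1}$ which vanishes for $n\leq1$. Formula \eqref{eq:diff} gives
\[
 W_{ij}=Y(i-1,j)-Y(i-1,j-1)-Y(i,j)+Y(i,j-1).
\]
The variables $W_{i,i+1}$ are integrable and identically distributed. For $j\geq i+2$, $W_{ij}$ is the average of $w$ over $[i-1,i]\times[j-1,j]$, and all the $w(a,b)$ have the same integrable law. Hence $(W_{ij})$ is uniformly integrable. Theorem~\ref{thm:real} provides a sequence and a kernel for which
\[
 \E{\abs{U_n-\frac n{n-1}Z(0,n)}}\leq\frac{\norm\nu_1}{n-1}.
\]
As $Z(0,n)$ has law $\nu$, the proof of Theorem~\ref{thm:full} is complete.
\end{proof}

\section{Examples on the role of the assumptions}\label{sec:ex}

The first example separates the classes found in Theorems~\ref{thm:sub} and~\ref{thm:full}. The other two show that only the condition of a finite mean survives when \eqref{eq:UI} is replaced by $M_1<\infty$, or strong mixing by ergodicity.

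\subsection{Example 1: a limit law which requires a subsequence}

\begin{Proposition}
Among stationary strongly mixing sequences and kernels satisfying \eqref{eq:UI}, there is a law on $[0,1]$ which occurs as the limit of $(U_n)$ along sets of lower density arbitrarily close to $1$, but never along the whole sequence.
\end{Proposition}

\begin{proof}
Partition $[0,1]$ into Borel sets $A_k$, $k\geq1$, each of which meets every non-degenerate subinterval in positive measure. Let $\nu$ have a density proportional to $\sum_k2^{-k}\ind{A_k}$. This density is positive on $[0,1]$, so Theorem~\ref{thm:sub}(b) applies. But $\nu$ is bounded below on no interval, so statement (ii) of Theorem~\ref{thm:full} fails.
\end{proof}

\subsection{Example 2: arbitrary limit laws under boundedness in $L^1$}

\begin{Proposition}
Let $\nu$ have a finite mean and let $(\eps_n)$ be positive. There exist a strictly stationary sequence with $\rho(n)\leq\eps_n$ and a kernel with $M_1\leq9\norm\nu_1$ such that $U_n$ has law $\nu$ for every $n\geq2$.
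\end{Proposition}

\begin{proof}
Let $\xi_i=(\eta_i,\zeta_i)$ be i.i.d., where $\eta_i$ is uniform and $\zeta_i$ is independent of $\eta_i$ with law $\nu$. For $n\geq1$ put $S_{a,n}=\binom n2\zeta_{i(a,n)}$, where $i(a,n)$ minimizes $\eta_i$ over $a\leq i<a+n$, and put $S_{a,0}=0$. Each $\zeta_{i(a,n)}$ has law $\nu$, even conditionally on $(\eta_i)$. By Theorem~\ref{thm:real}, it only remains to bound $W=W_{a,a+n-1}$ in \eqref{eq:diff}.

For $n=2$, $W$ has law $\nu$. For $n\geq3$, compare $\eta_a$ and $\eta_{a+n-1}$ with the minimum over the $n-2$ inner indices, and let $\zeta=\zeta_{i(a+1,n-2)}$. If neither is smaller, then $W=\zeta$. If exactly one is smaller, which has probability at most $2/(n-1)$, then $W=(n-1)\zeta'-(n-2)\zeta$, where $\zeta'$ is the variable attached to that endpoint. If both are smaller, which has probability $\binom n2^{-1}$, the conditional mean of $\abs W$ is at most $4\binom n2\norm\nu_1$. Altogether, $\E{\abs W}\leq(1+4+4)\norm\nu_1$.
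\end{proof}

\subsection{Example 3: arbitrary limit laws for the doubling map}

Let $Tx=2x\bmod1$ on $[0,1)$ with Lebesgue measure, and let $X_i(x)=T^ix$ for $i\geq0$. This is the ergodic sequence used in \cite{DGV}. As in \cite{A,DGV}, the kernel will be carried by the graphs of the iterates of $T$.

\begin{Proposition}
Let $\nu$ have a finite mean. For the above sequence, there is a kernel $h$ such that $h(X_i,X_j)$ has law $\nu$ for all $i<j$ and $U_n$ converges in distribution to $\nu$.
\end{Proposition}

Here \eqref{eq:UI} holds, and $h$ can be taken bounded if $\nu$ has compact support. For $\nu=(\delta_{-1}+\delta_1)/2$ we get $\abs h\leq1$, $\E{U_n}=0$ and $\abs{U_n}\to1$ in probability.

\begin{proof}
Let $e_t(x)=\pm1$ according to the $t$-th binary digit of $x$, so that $e_t\circ T=e_{t+1}$. Define
\[
 N_k=\frac1{s_k}\Big(\sum_{t=k}^{k^2}\frac{e_t}{\sqrt t}+X_{k^2}\Big),\qquad s_k^2=\sum_{t=k}^{k^2}\frac1t\sim\log k .
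\]
Since $X_{k^2}$ is uniform and independent of the sum, $N_k$ has a continuous distribution function $\Phi_k$. By the central limit theorem, $\Phi_k$ converges uniformly to the standard normal distribution function. The variable $V_k=\Phi_k(N_k)$ is uniform, so $f_k=G^{-1}(V_k)$ has law $\nu$, where $G^{-1}$ is the quantile function.

For irrational $x$ and $k\geq1$, put $h(x,T^kx)=h(T^kx,x)=f_k(x)$, and put $h=0$ elsewhere. This is unambiguous because irrational points are not eventually periodic. Then $h(X_i,X_j)=f_{j-i}\circ T^i$ almost surely, and this variable has law $\nu$.

Fix $\delta>0$ and consider the pairs $1\leq i<j\leq n$ with $k=j-i\geq\delta n$. For large $n$, the covariance of the sums appearing in $N_k\circ T^i$ and $N_n$ is at least
\[
 \sum_{t=n}^{k^2}\frac1{\sqrt{t(t-i)}}\geq\sum_{t=n}^{k^2}\frac1t=(1+o(1))\log n .
\]
Thus $\norm{N_k\circ T^i-N_n}_2\to0$, and hence $V_k\circ T^i-V_n\to0$ in probability, uniformly over these pairs. Both $V_k\circ T^i$ and $V_n$ are uniform. Approximating $G^{-1}$ in $L^1$ by continuous functions on $[0,1]$, we obtain $\norm{h(X_i,X_j)-f_n}_1\to0$, again uniformly. The remaining pairs form a proportion at most $2\delta$ of all pairs, so
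\[
 \limsup_{n\to\infty}\norm{U_n-f_n}_1\leq4\delta\norm\nu_1 .
\]
Since $\delta$ is arbitrary and $f_n$ has law $\nu$, the result follows.
\end{proof}

\end{document}
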